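# What Depth Can and Cannot Buy in Graph Neural Networks: The Critical Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how depth trades against width in message-passing graph neural networks ($\mathsf{GNN_{mp}}$) with node identifiers. Suppose that each node stores $b$ bits (width times precision). The depth needed to decide every property of connected $n$-node graphs has a sharp threshold at $b^*=\frac n2\log_2\frac{n}{3\ln n}$. Above the threshold, the depth is $\Theta(\delta+n^2/b)$ on graphs of diameter at most $\delta$. Below it, down to constant width, the depth is
$$\Big((1+4^{-b/n})^{\binom n2}\big/\,8^{b}\Big)^{1+o(1)},$$
and almost every property needs this much. Earlier depth lower bounds in this model were at most quadratic in $n$. A second result concerns networks whose messages have dimension proportional to their width. For these, the depth-times-width lower bound for detecting 6-cycles is raised from $\tilde\Omega(n^{1/2})$ to $\tilde\Omega(n^{2/3})$, with a polynomial gain for every cycle length $6,10,14,\dots$

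## 1 Introduction

A basic question about any neural architecture is how large it must be to express a given class of functions. For message-passing networks (Gilmer et al., 2017), Loukas (2020a) gave two answers. With unique identifiers, expressive layers, depth at least the diameter, and unbounded width, these networks are universal. When the depth $d$ and width $w$ are limited, they inherit lower bounds from the CONGEST model of distributed computing. Many problems then require the *capacity* $dw$ to be polynomial in the number of nodes $n$.

These answers leave a wide gap. They do not say how much width universality needs, nor whether missing width can be replaced by a proportional amount of depth. Reductions from CONGEST cannot settle this, because every graph property can be decided there in $O(n^2)$ rounds.

The gap can be closed by accounting for memory. A CONGEST processor remembers all that it has received, whereas a node of a neural network keeps only its current state. Width therefore limits how much of the graph any node can examine at one time. This turns out to be a far stronger constraint than the limit on communication.

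| *problem* | *state size $b$ (bits)* | *earlier lower bound* | *this paper* |
|---|---|---|---|
| all properties | $C\log n\le b=o(n)$ | $d=\Omega(n^2/b)$ | $d=2^{(1-o(1))n^2/2}$ |
| all properties | $\beta n$ | $d=\Omega(n)$ | $d=(1+4^{-\beta})^{(1+o(1))n^2/2}$ |
| all properties | $\alpha n\log n$, $0<\alpha<\frac12$ | $d=\Omega(n)$ | $d=e^{(1/2+o(1))n^{2-2\alpha}}$ |
| all properties | $b^*-\varepsilon n$ | $d=\Omega(n)$ | $d=n^{(\frac32(4^\varepsilon-1)+o(1))n}$ |
| all properties | at least $b^*+\varepsilon n$ | $d=\Omega(n)$ | $d=\Theta(n)$ |
| 6-cycle† | any | $dw=\tilde\Omega(n^{1/2})$ | $dw=\tilde\Omega(n^{2/3})$ |
| 10-cycle† | any | $dw=\tilde\Omega(n^{1/2})$ | $dw=\tilde\Omega(n^{3/5})$ |
| $2k$-cycle†, odd $k\ge3$ | any | $dw=\tilde\Omega(n^{1/2})$ | $dw=\tilde\Omega(n^{k/(2k-1)})$ |

**Table 1:** Overview of the bounds. The first five rows give the necessary and sufficient depth over all connected $n$-node graphs, for fixed $\alpha,\beta,\varepsilon>0$. Rows marked † are lower bounds for messages of dimension $O(w)$.

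### 1.1 Main results

Let $b=wp$, where $p$ is the precision in bits, and define
$$b^*=\frac n2\log\frac{n}{3\ln n},\qquad \Phi(b)=\binom n2\log\big(1+4^{-b/n}\big)-3b .$$
The contributions have three parts. The first two hold in the model of Loukas (2020a) and combine into the main theorem, Theorem 4.2.

**I. What $\mathsf{GNN_{mp}}$ of bounded width can compute.** Section 3 shows that, when $b\ge b^*+\varepsilon n$, every property of graphs of diameter at most $\delta$ can be decided at depth $O(\delta+n^2/b)$. For $p=\lceil\log n\rceil$ the threshold is a width of $(\frac12-o(1))n$. When $b\le b^*-\varepsilon n$, down to constant width, depth $2^{(1+o(1))\Phi(b)}$ suffices.

**II. What they cannot compute.** Section 4 shows that both constructions are optimal. Below the threshold, almost every property needs depth $2^{(1-o(1))\Phi(b)}$, even to be predicted noticeably better than chance on a suitable distribution of graphs.

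**III. Stronger bounds for even cycles.** Section 4.3 improves the exponent of the capacity bound for cycles of length $6,10,14,\dots$ It assumes that messages have dimension $O(w)$, as they do in standard architectures.

### 1.2 Discussion

*Capacity is the right measure for universality only above the critical width.* There, $db=\Theta(n^2)$ is necessary and sufficient once the depth exceeds a constant multiple of the diameter. Loukas (2020a) observed experimentally that depth and width are exchangeable for 4-cycle classification. For general properties, this fails below the threshold.

*The transition is abrupt.* Passing from $b^*+\varepsilon n$ to $b^*-\varepsilon n$ removes an $O(1/\log n)$ fraction of the state. It raises the required depth from $\Theta(n)$ to $n^{\Theta(n)}$.

*The hard graphs become sparser as the network widens.* The lower bound uses regular graphs. Their degree is about $n/2$ at constant width and logarithmic near the threshold.

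**Relation to previous impossibility results.** To our knowledge, the strongest earlier bounds for networks with identifiers are quadratic. Loukas (2020a) obtained $d=\Omega(n^2/\log^2n)$ at constant width, building on Censor-Hillel et al. (2017). Loukas (2020b) proved quadratic worst- and average-case capacity bounds for computing isomorphism classes. Cui et al. (2026) proved $d=\Omega(\delta+m/(wp))$ for one Weisfeiler–Lehman step on graphs with $m$ edges, with a nearly matching construction that leaves memory unrestricted.

Bounded memory has been studied by Rohatgi et al. (2024), who use bottleneck nodes to separate node from edge embeddings, and by Ben Basat et al. (2025), who study clique listing and streaming in CONGEST. Both obtain polynomial bounds. The tower-type width bound of Dai et al. (2026) concerns a different setting: fixed-depth max-aggregation networks without identifiers, on graphs of unbounded size.

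For even cycles, the best known CONGEST bound is $\tilde\Omega(\sqrt n)$ (Drucker et al., 2014; Korhonen & Rybicki, 2017). A polynomial improvement for 6-cycles in that model would imply new circuit lower bounds (Censor-Hillel et al., 2020). Theorem 4.3 avoids this barrier by using the summation of messages.

**Limitations.** First, the properties that are unconditionally exponentially hard come from counting. For natural problems, only a conditional superpolynomial bound is proved. Second, the constructions use unrestricted layers and long messages, as the model permits, and say nothing about training. Third, the window $b=b^*\pm o(n)$ is not resolved. Lastly, the cycle bounds are not claimed to be tight and do not cover lengths divisible by four.

**Notation.** $\mathcal G_n$ is the set of connected simple graphs on $[n]=\{1,\dots,n\}$, and $\mathcal G_{n,\delta}$ consists of those of diameter at most $\delta$. Node $i$ has identifier $i$ and closed neighborhood $\mathcal N_i^*$. Put $N=\binom n2$ and $\mu=n4^{-b/n}$. The symbol $\log$ denotes the binary logarithm. Throughout, $\varepsilon\in(0,1]$ is fixed and $n$ is sufficiently large. Implied constants may depend on $\varepsilon$ and on the cycle length.

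## 2 The graph neural network computational model

The model is the node-level network of Loukas (2020a), which has no readout. Starting from $x_i^{(0)}=a_i$, layer $\ell=1,\dots,d$ computes
$$x_i^{(\ell)}=\mathrm{Up}_\ell\Big(\sum_{j\in\mathcal N_i^*}\mathrm{Msg}_\ell\big(x_i^{(\ell-1)},x_j^{(\ell-1)},i,j,a_{i\leftarrow j}\big)\Big).$$
The functions $\mathrm{Msg}_\ell$ and $\mathrm{Up}_\ell$ are arbitrary. They may depend on the input class, and hence on $n$ and $\delta$. The attributes $a_i$ and $a_{i\leftarrow j}$ are zero unless stated otherwise.

The *view* of node $i$ consists of $i$ and the triples $(j,x_j,a_{i\leftarrow j})$ for $j\in\mathcal N_i^*$. Each new state is a function of the view. Conversely, every function from views to states is a layer. Indeed, let Msg write $(1,\mathbf 1_{i=j},x_j,a_{i\leftarrow j})$ in the $j$-th of $n$ blocks and zeros elsewhere. The sum of the messages then determines the view. This is the observation behind Loukas's equivalence with the LOCAL model.

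**Depth and width.** A state has $w$ coordinates of $p=\Theta(\log n)$ bits, so its size is $b=wp$. The width constrains states only. A network has *narrow messages* if, in addition, each message consists of $O(w)$ fixed-point numbers of $p$ bits, summed exactly. This assumption is made only in Section 4.3 and Appendix C.

**Deciding a property.** A *property* is an isomorphism-invariant map $f:\mathcal G_n\to\{0,1\}$. Each node outputs the first bit of its final state. The network *decides* $f$ if the conjunction of the outputs always equals $f(G)$. The networks constructed below output $f(G)$ at every node.

Let $D_\delta(n,b)$ be the least depth at which every property can be decided on $\mathcal G_{n,\delta}$ with $b$-bit states. Write $D(n,b)=D_{n-1}(n,b)$.

## 3 Sufficient conditions for universality

### 3.1 Above the critical width

**Theorem 3.1.** *If $b\ge b^*+\varepsilon n$, then $D_\delta(n,b)=O(\delta+n^2/b)$.*

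A single state may be much too small to hold the graph. However, a node of maximum degree $\Delta$ sees $\Delta+1$ states at once, and the graph has at most $n\Delta/2$ edges. The network therefore spreads a description of the graph over that node's neighborhood.

Caching edges around a node of maximum degree is an idea of Ben Basat et al. (2025), and it already leads to linear width at polynomial depth. Reaching $b^*$ at optimal depth requires, in addition, a code tuned to the state size and a pipeline that runs in the little memory left over.

The same pipeline handles attributes and node-level outputs.

**Proposition 3.1.** *Suppose that all attributes and node outputs have $O(\log n)$ bits. There is a constant $C'$ such that, for $w\ge C'n$, every function of attributed graphs in $\mathcal G_{n,\delta}$ with at most $m$ edges is computed by a network of width $w$ and depth $O(\delta+m/w)$.*

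### 3.2 Below the critical width

When the description does not fit, the network stores as much of it as possible and uses its layers to try every value of the remainder.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for $C\log n\le b\le b^*-\varepsilon n$,*
$$\log D(n,b)\le\Phi(b)+O(n\log\mu).$$

The code charges $2b/n$ bits per edge, which the neighbors of a maximum-degree node can always afford. Its remaining cost is $N\log(1+4^{-b/n})$ bits. Discarding the identifiers saves about $2b$ bits, and the node's own state holds $b$ more. The overflow is therefore about $\Phi(b)$ bits. All proofs for this section are in Appendix B.

## 4 Impossibility results as a function of depth and width

The following theorem takes the place of the reduction from CONGEST. It applies the counting method of Shannon (1949), which Drucker et al. (2014) and Korhonen & Suomela (2018) used for the congested clique. A *random property* assigns independent fair bits to the isomorphism classes.

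**Theorem 4.1.** *Let $\mathcal F\subseteq\mathcal G_n$ consist of $U$ pairwise non-isomorphic graphs of maximum degree at most $\Delta$, and let $0<\gamma\le\frac12$. With probability at least $1-e^{-\gamma^2U}$ over a random property $f$, every network with $b$-bit states and depth*
$$d\le\frac{\gamma^2\,U}{b\,(n2^b)^{\Delta+1}}$$
*agrees with $f$ on less than a $\frac12+\gamma$ fraction of $\mathcal F$.*

### 4.1 Impossibility results for decision problems

Raising $\Delta$ gives more graphs, but also more possible layers. Balancing the two effects produces the same function $\Phi$ as in Theorem 3.2.

**Corollary 4.1.** *There are a constant $C_1$ and families $\mathcal F_b\subseteq\mathcal G_n$ such that a random property $f$ satisfies the following with probability $1-o(1)$. For every integer $1\le b\le b^*-\varepsilon n$, every network with $b$-bit states and depth at most $2^{\Phi(b)-C_1n\log\mu}$ agrees with $f$ on less than a $\frac12+2^{-n}$ fraction of $\mathcal F_b$.*

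The bound also applies to the expected accuracy of networks with input-independent random features. Fixing the random bits gives a deterministic network of the same depth and width.

Above the threshold, communication is the only obstacle. The next bound uses a known argument (Göös & Suomela, 2016; Censor-Hillel et al., 2017; Loukas, 2020b). It is included to show that Theorem 3.1 is tight.

**Proposition 4.1.** *For $4\le\delta\le n-1$ and $b\ge1$, $D_\delta(n,b)=\Omega(\delta+n^2/b)$.*

Lemma B.1 shows that $\Phi(b)=\Theta(n\mu)$ and $\mu\ge3\ln n$ when $b\le b^*-\varepsilon n$. Hence $n\log\mu=o(\Phi(b))$ in that range, and the upper and lower bounds meet.

**Theorem 4.2 (Depth vs width).** *There is an absolute constant $C$ such that the following hold for every fixed $\varepsilon\in(0,1]$, uniformly in $b$ and $\delta$.*

1. *If $C\log n\le b\le b^*-\varepsilon n$, then*
$$\log D(n,b)=\Phi(b)\pm O(n\log\mu)=(1+o(1))\Big[\tbinom n2\log\big(1+4^{-b/n}\big)-3b\Big].$$
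2. *If $b\ge b^*+\varepsilon n$ and $4\le\delta\le n-1$, then $D_\delta(n,b)=\Theta(\delta+n^2/b)$.*

### 4.2 Impossibility results for optimization problems

Loukas (2020a) showed that three NP-hard problems need nearly quadratic depth at constant width, even when layers have unlimited computing power. Counting views shows that, on graphs of bounded degree, such layers are merely tables of polynomial size.

**Corollary 4.2.** *Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no family of networks of constant width and polynomial depth solves minimum vertex cover, maximum independent set, or minimum coloring on all connected graphs.*

### 4.3 Impossibility results for cycle detection

Standard architectures, including the network of Xu et al. (2019) used in Loukas's experiments, sum messages of dimension $O(w)$. This restriction gives stronger unconditional bounds for an explicit problem.

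**Theorem 4.3.** *Fix an odd $k\ge3$. A network with narrow messages that decides whether a graph in $\mathcal G_n$ contains a cycle of length $2k$ must satisfy*
$$dw=\Omega\big(n^{k/(2k-1)}/\log n\big).$$
*For 6-cycles it must satisfy $dw=\Omega(n^{2/3}/\log n)$, and for 10-cycles $dw=\Omega(n^{3/5}/\log n)$.*

When two players simulate such a network, each can add up their own share of the messages to a common node. The cost of the simulation then depends on the number of common nodes, however many edges meet them. Appendix C constructs hard graphs with few common nodes.

## 5 Conclusion

Message-passing networks have a critical state size of about $\frac12n\log n$ bits. Above it, universality needs only the depth dictated by distance and communication. Below it, the necessary depth is at least $n^{\Omega(n)}$, and its logarithm has been determined asymptotically. Summing narrow messages imposes a further cost, which is already visible for 6-cycles. An unconditional super-quadratic depth bound for a natural problem remains open.

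## A Graph theory definitions

- *Girth*: the minimum length of a cycle, or infinity for a forest.
- *Bridge*: an edge that lies on no cycle.
- *Cone over $H$*: the graph $H$ together with a new node adjacent to all nodes of $H$.
- *Preorder* of a rooted ordered tree: the root, followed by the preorders of its children's subtrees. The numbers of children, listed in preorder, determine the ordered tree.

## B Deferred proofs

### B.1 Estimates for $\Phi$

**Lemma B.1.** *If $0\le b\le b^*-\varepsilon n$, then $4^\varepsilon\cdot3\ln n\le\mu\le n$, $\ \mu\log n\le n\log\mu$, and $\Phi(b)=\Theta(n\mu)$. Moreover, $\Phi$ is decreasing and $\Phi(b^*+\varepsilon n/2)=-\Omega(n\log n)$.*

*Proof.* The range of $\mu$ follows from its definition. The second inequality holds because $x/\log x$ increases for $x\ge e$. Monotonicity of $\Phi$ is clear. Next,
$$\Phi(b)\ln2=N\ln(1+\mu/n)-\tfrac{3n}2\ln(n/\mu)\le n\mu/2 .$$
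If $\mu\le\sqrt n$, the first term is $(1-o(1))n\mu/2$ and the subtracted term is at most $4^{-\varepsilon}n\mu/2$. If $\mu>\sqrt n$, the first term is at least $(n-1)\mu/4$ and the subtracted term is $o(n\mu)$. Thus $\Phi(b)=\Theta(n\mu)$.

At $b=b^*+\varepsilon n/2$ one has $\mu=2^{-\varepsilon}\cdot3\ln n$, so $\Phi(b)\ln 2\le\frac{3n}2\big((2^{-\varepsilon}-1)\ln n+\ln(3\ln n)\big)$. ∎

### B.2 Storing a graph in one neighborhood

Let $G\in\mathcal G_{n,\delta}$ have $m$ edges and maximum degree $\Delta$. The *hub* $h$ is the node of degree $\Delta$ with least identifier. Form a breadth-first tree in which the parent of $i\ne h$ is its least neighbor closer to $h$. Order children by identifier. The *rank* of a node in $\mathcal N_h^*$ is the number of members of $\mathcal N_h^*$ preceding it in preorder.

Each node will have a *record* $z_i$ of at most $n^3$ bits. The record must be determined by $i$, by $\Delta$, and by the identifiers, parents and preorder numbers of the nodes in $\mathcal N_i^*$. Let $Z$ be the concatenation of the records in preorder, and let $L=|Z|$. The *offset* of $i$ is the total length of the records before $z_i$.

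The next two lemmas use standard tree primitives (Peleg, 2000), with attention to memory. Each phase runs for a fixed number of layers, enough for every graph in the input class. Since layer functions depend on $\ell$, no clock needs to be stored.

**Lemma B.2 (Set-up).** *There are an absolute constant $C$ and an integer $\eta\le\frac C2\log n$ with the following property. If $b\ge C\log n$, then in $O(\delta\lceil n\log n/b\rceil)$ layers every node obtains an $\eta$-bit header. The header contains $h$, $\Delta$, $L$, two spare bits, and the node's distance from $h$, parent, preorder number, offset, and rank (if any).*

*Proof.* Flooding the best pair (degree, identifier) finds $h$ and $\Delta$. A second flood gives distances and parents. This takes $O(\delta)$ layers.

Suppose that each node can compute an integer $\lambda_i\in[0,n^3]$. A *scan* gives each node the total $\sum_j\lambda_j$ and its prefix sum, that is, the sum over the nodes preceding it in preorder. To perform a scan, compute subtree sums from the leaves upward and flood the total. Then process the levels from the root downward.

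A node that knows its prefix sum can compute those of its children, because their subtree sums are in its view. It displays the pairs (child, prefix sum) in the half of its state not used by the header, $\Omega(b/\log n)$ pairs per layer. It recomputes the list from its view each time, and each child copies its own value. One level takes $O(\lceil n\log n/b\rceil)$ layers.

A scan with $\lambda_i=1$ gives preorder numbers. A scan with the indicator of $\mathcal N_h^*$ gives ranks. Records are now functions of views, so a scan with $\lambda_i=|z_i|$ gives offsets and $L$. Outside the displayed lists, each node stores a constant number of integers no larger than $n^4$. ∎

From now on, a node can recompute its record in any layer and never needs to store it.

**Lemma B.3 (Storage).** *Let $s,t\ge1$ be integers determined by $n,b,\Delta,L$, with $s+t+\eta\le b$. After $\delta+\lceil L/t\rceil+1$ further layers, the hub's view contains the first $\min\{L,(\Delta+1)s\}$ bits of $Z$.*

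*Proof.* Each state holds a header, an $s$-bit store and a $t$-bit buffer. Let $Z_i$ be the $L$-bit string that equals $Z$ on the positions of $z_i$ and is zero elsewhere. Cut these strings into $t$-bit packets, padding the last one.

At step $\tau+\delta-\mathrm{dist}(i,h)$, node $i$ writes into its buffer the bitwise OR of packet $\tau$ of $Z_i$ and the buffers of its children. The children handled packet $\tau$ one step earlier. By induction, the result is the OR of packet $\tau$ of $Z_j$ over all $j$ in the subtree of $i$.

After step $\tau+\delta$, the hub's buffer thus holds packet $\tau$ of $Z$. In the next step, the node of rank $r$ copies into its store those bits of the packet whose positions in $Z$ lie in $\{rs+1,\dots,(r+1)s\}$. ∎

The code below saves the cost of identifiers by numbering the nodes along a spanning tree, as in Turán (1984).

**Lemma B.4 (Code).** *For every real $c\in[0,n\log n]$, possibly depending on $\Delta$, there are records such that $Z$, $n$ and $c$ determine $G$ up to isomorphism, and*
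$$L\le\Phi(c)+(\Delta+1)c+4n .$$

*Proof.* Rename the nodes $1,\dots,n$ in preorder and put $\theta=4^{-c/n}$. The formula $P_i(S)=\theta^{|S|}/(1+\theta)^{i-1}$ defines a probability distribution on the subsets of $[i-1]$. By Kraft's inequality, there is a prefix code with word lengths $\lceil\log(1/P_i(S))\rceil$.

Let node $i$ have $\kappa_i$ children, and let $S_i$ be its set of earlier neighbors other than its parent. Its record is $1^{\kappa_i}0$ followed by the codeword of $S_i$. The string $Z$ can be parsed from left to right. The numbers $\kappa_i$ give the tree, and the sets $S_i$ give all other edges.

The unary parts have total length $2n-1$, rounding costs at most $n$ bits, and $\sum_i|S_i|=m-n+1$. Hence
$$L\le N\log(1+\theta)+\frac{2c}n(m-n+1)+3n .$$
Since $m\le n\Delta/2$, the middle term is at most $(\Delta+1)c-3c+2c/n$. Finally, $2c/n\le n$. ∎

### B.3 Proofs of Theorem 3.1 and Proposition 3.1

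For Theorem 3.1, note that $b\ge(\frac12-o(1))n\log n$, so the set-up takes $O(\delta)$ layers. The parameters are chosen according to $\Delta$.

*Case $\Delta<n^{2/3}$.* Take $c=s=\lceil b^*+\varepsilon n/2\rceil$ and $t=b-s-\eta$. Lemmas B.1 and B.4 give $L\le(\Delta+1)s=O(n^{5/3}\log n)$. Also $t\ge\varepsilon n/3$ and $b-t\le n\log n$, so $b/t=O(\log n)$. Thus
$$L/t=O(n^{5/3}\log^2n/b)=O(n^2/b).$$

*Case $\Delta\ge n^{2/3}$.* Take $c=\frac n2\log(n/\Delta)\le\frac n6\log n$, so that $4^{-c/n}=\Delta/n$. Lemma B.4 gives
$$L\le n\Delta+\tfrac{n\Delta}2\log(n/\Delta)+4n=O(n^2).$$
Set $s=\lceil L/(\Delta+1)\rceil\le\frac n6\log n+O(n)\le b/2$ and $t=\lfloor b/3\rfloor$. Again $L/t=O(n^2/b)$.

In both cases, Lemma B.3 places all of $Z$ in the hub's view within $O(\delta+n^2/b)$ layers. The hub decodes $Z$, evaluates $f$, and floods the answer. ∎

For Proposition 3.1, each node keeps its attribute beside its header. Its record lists its identifier, attribute, degree, neighbors and incident edge attributes. All of these remain in its view, so Lemmas B.2 and B.3 apply with $O(\log n)$ additional header bits.

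Now $L=O(\min\{m,n\Delta\}\log n)$. For large $C'$, one can take $s=\lceil L/(\Delta+1)\rceil\le b/2$ and $t=\lfloor b/3\rfloor$. The hub sees the attributed graph after $O(\delta+m/w)$ layers. The list of all $n$ outputs has $O(n\log n)$ bits, so it fits in one state and can be flooded. ∎

### B.4 Proof of Theorem 3.2

Take $\delta=n-1$, $t=1$ and $c=s=b-\eta-1$. After $n^{O(1)}$ layers, the hub sees the first $K=\min\{L,(\Delta+1)s\}$ bits of $Z$. Since $\Phi(s)\ge\Phi(b)>0$, Lemma B.4 shows that the remaining suffix has length at most $R=\Phi(s)+4n$.

For each binary string $y$ of length at most $R$, append a block of $\delta+2$ layers with $y$ built into their functions:

1. Each node sets a flag if $|y|=L-K$ and its record agrees with $y$ at all positions beyond $K$. Here $y$ is aligned to start at position $K+1$.
2. For $\delta$ layers, each node replaces its flag by the conjunction of the flags in its closed neighborhood.
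3. If its flag is set, the hub appends $y$ to the stored prefix, decodes the graph, and writes the value of $f$ in its answer bit.

The hub's flag survives in exactly one block, the one in which $y$ is the true suffix. A final flood distributes the answer. There are fewer than $2^{R+1}$ blocks, so $\log D(n,b)\le\Phi(s)+O(n)$.

For $c\in[s,b]$ one has $|\Phi'(c)|\le3+n4^{-c/n}\le3+2\mu$. Therefore $\Phi(s)\le\Phi(b)+O(\mu\log n)$, and $\mu\log n\le n\log\mu$ by Lemma B.1. ∎

### B.5 Proofs of Theorem 4.1 and Corollary 4.2

On graphs of maximum degree at most $\Delta$, a view is specified by $\Delta+1$ pairs (identifier, state). The node's own pair comes first and is repeated as padding. There are thus at most $(n2^b)^{\Delta+1}$ views, and a layer is described by a table of $T=b(n2^b)^{\Delta+1}$ bits.

Let $d_0=\lfloor\gamma^2U/T\rfloor$. Shallower networks can be padded with identity layers. Networks of depth at most $d_0$ therefore produce at most $2^{d_0T}\le e^{\gamma^2U}$ labelings of $\mathcal F$. By Hoeffding's inequality, a fixed labeling agrees with $f$ on at least a $\frac12+\gamma$ fraction of $\mathcal F$ with probability at most $e^{-2\gamma^2U}$. A union bound proves Theorem 4.1. ∎

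If $\Delta\le4$, $b=O(\log n)$ and $d=n^{O(1)}$, the tables have polynomial total size. Given as advice the tables for all graph sizes up to $n$, a polynomial-time machine can run the networks on every component of its input. Vertex cover (hence independent set) and 3-colorability are NP-complete on graphs of maximum degree at most four (Garey et al., 1976). Corollary 4.2 follows. ∎

### B.6 Proof of Corollary 4.1

Much finer counts of regular graphs are known. The following estimate, proved by standard switching arguments, is enough here.

**Lemma B.5.** *Let $\Delta$ be even, $\log n\le\Delta\le n-1$, and $m=n\Delta/2$. There are at least $\binom Nm2^{-O(n\log\Delta)}$ connected $\Delta$-regular graphs on $[n]$.*

*Proof.* Suppose that a degree sequence has $k_i\ge k_j+2$. We claim that moving one unit from $k_i$ to $k_j$ does not decrease the number of graphs realizing it.

In a graph, let $X$ be the set of nodes outside $\{i,j\}$ adjacent to exactly one of $i,j$. Call two graphs equivalent if they differ only in which of $i,j$ each node of $X$ is attached to. Consider a class containing a realization of the old sequence, with $a$ nodes of $X$ attached to $i$ and $a'$ to $j$. Then $a-a'\ge2$. The class contains $\binom{a+a'}a$ realizations of the old sequence and $\binom{a+a'}{a-1}\ge\binom{a+a'}a$ of the new one. This proves the claim.

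Such moves decrease $\sum_i k_i^2$ and end at the constant sequence. The constant sequence therefore has the most realizations among sequences with sum $2m$. There are at most $\binom{n(\Delta+1)}n\le(e(\Delta+1))^n$ such sequences. So at least $\binom Nm(e(\Delta+1))^{-n}$ graphs are $\Delta$-regular.

A $\Delta$-regular graph has $r\le n/\Delta$ components. If $r\ge2$, choose a non-bridge edge $u_av_a$ in each component. Replace these edges by $v_au_{a+1}$, with indices modulo $r$. The result is simple, connected and $\Delta$-regular. Together with the list $(u_1,v_1,\dots,u_r,v_r)$, it determines the original graph. Give connected graphs the empty list. There are at most $(n+1)^{2n/\Delta}=2^{O(n)}$ lists, which proves the lemma. ∎

Now fix $b$. Put $\theta=4^{-b/n}=\mu/n$ and $q=\theta/(1+\theta)\le\frac12$. Let $\Delta$ be an even integer within $1$ of $(n-1)q$, and let $m=n\Delta/2$. Since $\mu\ge3\ln n$,
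$$\log n\le\Delta\le\min\{\mu,n/2\}+1,\qquad |m-Nq|\le n/2 .$$

A binomial variable with parameters $N,q$ equals $m$ with probability at least $(N+1)^{-2}e^{-N\,\mathrm{KL}(m/N\|q)}$ (Cover & Thomas, 2006, Theorem 11.1.4). The inequality $\ln x\le x-1$ gives
$$N\,\mathrm{KL}(m/N\|q)\le\frac{(m-Nq)^2}{Nq(1-q)}\le\frac2q\le\frac{4n}\mu\le n .$$
The probability in question is $\binom Nm\theta^m/(1+\theta)^N$, and $\theta^m=2^{-b\Delta}$. Hence
$$\log\tbinom Nm\ge N\log(1+\theta)+b\Delta-O(n).$$

Let $\mathcal F_b$ contain one graph from each isomorphism class of connected $\Delta$-regular graphs, and let $U=|\mathcal F_b|$. Each class has at most $n^n$ members, and $n\log n=2b+n\log\mu$. Lemma B.5 gives
$$\log U\ge N\log(1+\theta)+b\Delta-2b-O(n\log\mu).$$
By Lemma B.1, the table size $T=b(n2^b)^{\Delta+1}$ satisfies $\log T\le b\Delta+b+O(n\log\mu)$. Subtracting,
$$\log(U/T)\ge\Phi(b)-O(n\log\mu).$$

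Apply Theorem 4.1 with $\gamma=2^{-n}$. Lemma B.1 gives $\gamma^2U\ge2^{\Omega(n\log n)}$. A union bound over the fewer than $n\log n$ values of $b$ completes the proof. ∎

### B.7 Proof of Proposition 4.1

Choose $r\in\{\lfloor\delta/2\rfloor,\lfloor\delta/2\rfloor+1\}$ so that $n-r=2k$ is even. Then $r\ge2$ and $k\ge n/4-1$. For connected graphs $H,H'$ on $k$ nodes, define $G(H,H')$ as follows. Put $H$ on the first $k$ identifiers, a fixed path on the next $r$, and $H'$ on the last $k$. Join the first path node to all of $H$ and the last to all of $H'$. The diameter is $r+1\le\delta$.

Deleting the bridges leaves isolated nodes and the cones over $H$ and $H'$. A cone determines its base up to isomorphism. Let $f$ accept exactly the graphs isomorphic to some $G(H,H)$. Then $f$ rejects $G(H,H')$ whenever $H\not\cong H'$. Consider such a pair and a network deciding $f$.

Suppose that the first two path nodes have the same sequences of states in $G(H,H)$ as in $G(H',H')$. The edge between them splits $G(H,H')$ in two. By induction on layers, one side behaves as in $G(H,H)$ and the other as in $G(H',H')$. All nodes then accept, a contradiction.

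So $2^{2db}$ is at least the number of isomorphism classes of connected $k$-node graphs. Every graph or its complement is connected, so this number is at least $2^{\binom k2-1}/k!$. Hence $db=\Omega(n^2)$.

If $2d\le r$, no node of $G(H,H')$ is within distance $d$ of both $H$ and $H'$. Every node again behaves as in an accepted graph, a contradiction. Hence $d=\Omega(\delta)$. ∎

## C The lower bounds for cycle detection

In *set disjointness*, Alice and Bob hold subsets of a $Q$-element set and must decide whether they intersect. This requires $\Omega(Q)$ bits of communication (Kushilevitz & Nisan, 1997). Encoding the sets in two copies of a graph without the target cycle follows Drucker et al. (2014). The exchange of partial sums resembles the simulation of attention by Sanford et al. (2023), and Rohatgi et al. (2024) also exploit small sets of bottleneck nodes.

Write $k=2r+1$. A *gadget* is a graph $J$ of girth greater than $2k$ that consists of:

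- node-disjoint rooted trees of height at most $r$, whose roots form the set $S$ of *terminals*;
- $Q\ge1$ further edges, called *switches*, each joining two nodes at depth exactly $r$.

By the girth condition, each switch joins different trees. A path between distinct terminals has $r$ edges before its first switch and $r$ after its last. Its length is therefore at least $k$, with equality exactly when it uses one switch. Each switch lies on one such path of length $k$.

**Lemma C.1.** *If a gadget has at most $(n-1)/(2k)$ nodes, then every narrow-message network detecting $2k$-cycles on $\mathcal G_n$ satisfies $dw=\Omega\big(Q/(|S|\log n)\big)$.*

*Proof.* Glue two copies of $J$ along $S$. Alice keeps a set $X$ of switches in her copy, and Bob keeps a set $Y$ in his. Add a node $z$ and join it to every existing node by a separate new path of length $k$. Attach leaves to $z$ until there are $n$ nodes. The graph is connected, and any cycle using a new edge is longer than $2k$.

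A $2k$-cycle must use edges of both copies, so it splits into at least two paths between distinct terminals. Each has length at least $k$. There are thus exactly two, one in each copy, both of length $k$ and with the same ends. Their images in $J$ coincide, since otherwise $J$ would have a cycle of length at most $2k$. Their switch then belongs to $X\cap Y$. Conversely, a switch in $X\cap Y$ gives a $2k$-cycle.

Bob simulates the non-terminals of his copy and the inner nodes of their paths to $z$. Alice simulates all other nodes. Her only nodes adjacent to Bob's are in $S\cup\{z\}$.

In each layer, Alice sends the states of $S\cup\{z\}$. For each of these nodes, Bob returns the sum of the messages that it receives from his nodes. Such a sum has $O(w\log n)$ bits. Both players can now update all their states. At the end, Bob sends the conjunction of his outputs. This decides disjointness with $O(d|S|w\log n)$ bits. ∎

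**Proof of Theorem 4.3.** It remains to construct gadgets with large $Q/|S|$.

*(a) Every odd $k\ge3$.* The construction is greedy, in the spirit of Erdős & Sachs (1963). For an integer $u\ge2$, take $2\cdot4^ku^k$ trees, each consisting of $u^{k-1}$ paths of length $r$ from its root. There are $a=2\cdot4^ku^{2k-1}$ leaves. As long as possible, add a switch between two leaves that are at distance at least $2k$ and have fewer than $u$ switches each. The girth remains greater than $2k$.

A path between leaves is a sequence of moves of two types. Crossing a switch has length $1$ and offers at most $u$ choices. Passing through a root to another leaf has length $k-1$ and offers at most $u^{k-1}$ choices. There are fewer than $4^k$ sequences of types with total length at most $2k-1$. From a given leaf, each such sequence reaches at most $u^{2k-1}$ leaves. So at most $a/2$ leaves lie within distance $2k-1$ of any leaf.

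When the process stops, the leaves with fewer than $u$ switches are pairwise within distance $2k-1$. At least $a/2$ leaves therefore have $u$ switches. Thus $Q\ge au/4$ and $Q/|S|\ge u^k/4$. The gadget has $O(u^{2k-1})$ nodes. Taking $u=\Theta(n^{1/(2k-1)})$ in Lemma C.1 gives the general bound.

*(b) The cases $k=3$ and $k=5$.* For these $k$ and every odd prime $q$, there is a $(q+1)$-regular graph of girth $2k+2$ on $\nu=2(1+q+\dots+q^k)$ nodes (Benson, 1966). Make each node a terminal independently with probability $q^{-r}$. Keep the nodes within distance $r$ of $S$, and give each kept non-terminal a parent one step closer to $S$. The switches are all edges whose two ends are at distance exactly $r$ from $S$.

Fix an edge. By the girth condition, the nodes within distance $r$ of its ends form a tree. At most $4q^{r-1}$ of them are at distance less than $r$, and each side has $q^r$ nodes at distance exactly $r$. The edge is a switch if the first set contains no terminal and each of the other two sets contains one. For $q\ge25$, this has probability at least
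$$(1-4/q)(1-1/e)^2\ge1/3 .$$

Hence $\mathbb E\,Q\ge\nu(q+1)/6$, while $\mathbb E|S|=\nu q^{-r}$. Some outcome therefore has $Q>q^{r+1}|S|/6$. In particular $Q\ge1$, so this outcome is a gadget. By Bertrand's postulate, one can take $q=\Theta(n^{1/k})$ with $\nu\le(n-1)/(2k)$. Lemma C.1 then gives
$$dw=\Omega\big(n^{(k+1)/(2k)}/\log n\big),$$
and the exponent is $2/3$ for $k=3$ and $3/5$ for $k=5$. ∎
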